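# Detecting Connected Correlations on the Planar Grid: A Computational Gap under Hypergraphic Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of a connected set of correlated Gaussian variables on the planar grid. The set contains a known anchor, has at least $k$ nodes, and satisfies the spectral connectivity constraint of Aksoylar, Orecchia and Saligrama with parameter $\gamma$. For $\gamma=k^{-a}$ with $1/2<a\le1$, and a number of samples $p$ that is a power of $k$, we determine the exponent of the smallest detectable correlation. Assuming the hypergraphic planted clique conjecture, we also determine the exponent for polynomial-time tests. It is attained by averaging over a single ball. Under this conjecture, and for $p\ge k$, the two exponents differ exactly when $a>3/4$. The proof encodes a hidden clique as a connected planar fractal through a constant-degree polynomial map of small norm. Inside the gap, we give a subexponential-time test and an unconditional low-degree lower bound with the same exponent.

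## 1. Introduction

Suppose that every node of a sensor network or an image reports a sequence of measurements, and that the nodes of an unknown connected region respond weakly to a common cause. Each node looks normal in isolation, so the region can be detected only through correlations. The natural test scans the sample covariance over all candidate regions, which takes exponential time.

Aksoylar et al. (2017) proposed this problem for arbitrary connected subgraphs, alongside the more familiar problem of elevated means. They controlled the shape of the region by a linear matrix inequality with a conductance parameter $\gamma$, and relaxed the scan to a semidefinite program (SDP). Their experiments and statistical remarks concern elevated means. We ask the following question about their correlation model.

*For which shapes, as measured by $\gamma$, can an efficient test match the scan?*

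We answer it for the planar grid, conditionally on a standard average-case conjecture. One might expect the grid to be easy, since it has degree four and small separators, and the anchor reveals one anomalous node. Nevertheless, under the conjecture, no polynomial-time test improves by a power of $k$ on the test that ignores the shape and averages over a ball. This includes every polynomial-time test built on the SDP. For thick regions the ball test is also statistically optimal. For thin regions the scan can use almost $k$ times fewer samples.

**Related work and contributions:** Arias-Castro et al. (2012; 2015) developed the minimax theory of correlation detection for classes such as intervals and arbitrary $k$-sets. For elevated means, Qian & Saligrama (2014) related detectability on lattices to internal conductance. Arias-Castro et al. (2008) proved lower bounds for lattice paths using the multiscale unpredictable paths that originate with Benjamini et al. (1998).

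With arbitrary supports, correlation detection is a form of sparse PCA, whose hardness follows from planted clique (Berthet & Rigollet, 2013; Gao et al., 2017; Brennan et al., 2018; Brennan & Bresler, 2019). The closest work to ours is by Wang et al. (2023), who ask whether this hardness survives structural assumptions. They give a reduction for paths in a layered graph whose consecutive layers are completely joined. For subtrees of a binary tree, their evidence is a lower bound for semidefinite methods. Choi et al. (2026) prove low-degree bounds for classes of supports that are invariant under relabeling. We know of no earlier reduction for connected supports in a lattice.

We make two contributions. First, we locate the statistical threshold and, under the conjecture, the computational threshold as functions of $\gamma$, up to arbitrarily small powers of $k$. Second, we construct connected planar sets whose indicator vectors are constant-degree polynomials in the indicator of a hidden clique, with few nodes sharing any monomial. This construction is the main new ingredient. It is combined with known reduction tools: rejection kernels (Ma & Wu, 2015; Brennan et al., 2018), linear mixing with added noise (Brennan & Bresler, 2020), and random rotations (Brennan et al., 2018).

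## 2. Connected Correlation Detection

This section fixes the model and states the results. Let $G=(V,E)$ be the grid on $V=\{-k^3,\dots,k^3\}^2$, with anchor $r=(0,0)$. For $S\subseteq V$, let $G_S=(S,E_S)$ be the induced subgraph, and put
$$\mathcal E_S(f)=f^\top L_{G_S}f=\sum_{ij\in E_S}(f_i-f_j)^2 .$$
We write $[q]=\{0,\dots,q-1\}$.

**Correlation model:** We observe $X\in\mathbb R^{V\times p}$, whose $p$ columns are independent centered Gaussian vectors with unit variances. Under the null $P_0$, all entries are independent. Under $P_S$, distinct nodes of $S$ have correlation $\rho$, and all other correlations vanish. Equivalently, the rows indexed by $S$ are
$$X_i=\sqrt\rho\,g+\sqrt{1-\rho}\,\zeta_i, \tag{1}$$
where $g$ and the $\zeta_i$ are independent $\mathcal N(0,I_p)$ vectors. With $\hat\Sigma=XX^\top/p$, the scan statistic is
$$c_2(S)=\frac1{|S|}\sum_{i,j\in S}\hat\Sigma_{ij}.$$

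**Shape constraint:** Let $\Lambda_r(k,\gamma)$ consist of the sets $S\ni r$ with $|S|\ge k$ that satisfy the inequality of Aksoylar et al. (2017),
$$L_{G_S}\succeq\frac{\gamma^2}{2}L_{\mathrm{Star}^{(r)}_S}.$$
Here the star joins $r$ to each $i\in S$ with weight equal to the degree of $i$ in $G$. Such a set is connected, and testing the inequality on $1_{S\setminus\{r\}}$ gives $|S|\le1+4/\gamma^2$. For $\gamma\ge1/k$ and large $k$, the set therefore avoids the boundary of $G$, and the constraint reads
$$\mathcal E_S(f)\ \ge\ 2\gamma^2\sum_{i\in S}f_i^2\qquad\text{whenever }f_r=0. \tag{2}$$

The class is empty once $\gamma$ exceeds a constant times $k^{-1/2}$. At $\gamma=1/k$ it contains every connected $k$-set through $r$, because $f_i^2\le\mathrm{dist}_{G_S}(r,i)\,\mathcal E_S(f)$ and these distances sum to at most $k^2/2$.

The *risk* of a test $\varphi$ is
$$P_0(\varphi=1)+\max_{S\in\Lambda_r(k,\gamma)}P_S(\varphi=0).$$

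**Scaling:** Throughout, $k\to\infty$ and
$$\gamma=k^{-a},\qquad p=\lceil k^b\rceil,\qquad\rho=k^{-c}, \tag{3}$$
for fixed rational $a\in(1/2,1]$ and $b,c>0$. We write $x\ll y$ if $x\le k^{-\varepsilon}y$ for some fixed $\varepsilon>0$ and all large $k$. Define
$$t=(\gamma k)^2\ge1,\qquad \rho_{\rm ball}=\frac1{t\sqrt p},\qquad \rho_{\rm scan}=\frac1{\sqrt{kp}}+\frac1p .$$

**Hardness assumption:** Let $\mathcal G_h(N)$ be the random $h$-uniform hypergraph on $N$ vertices with edge probability $1/2$. Let $\mathcal G_h(N,\kappa)$ be obtained by adding all hyperedges inside a uniformly random set $K$ of $\kappa$ vertices.

**Conjecture 2.1** (Hypergraphic planted clique; Zhang & Xia, 2018; Luo & Zhang, 2020)**.** *Fix any $h\ge2$ and $\delta>0$, and let $\kappa\le N^{1/2-\delta}$. For every randomized polynomial-time test of $\mathcal G_h(N)$ against $\mathcal G_h(N,\kappa)$, the sum of the two error probabilities has limit inferior at least $1/2$.*

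This conjecture is distinct from the recently refuted Hyperclique Hypothesis (Fischer, 2026; Alman et al., 2026), which concerned the exact worst-case exponent for cliques of constant size. As usual in reductions to Gaussian problems, algorithms may use real arithmetic and sample uniform and Gaussian variables.

**Theorem 2.1.** *Under the scaling (3), the following hold.*

1. *If $\rho\gg\rho_{\rm ball}$, a polynomial-time test has risk tending to $0$. If $\rho\gg\rho_{\rm scan}$, an exhaustive scan has risk tending to $0$.*
2. *If $\rho\ll\min\{\rho_{\rm ball},\rho_{\rm scan}\}$, every test has risk tending to $1$.*
3. *If $\rho\ll\rho_{\rm ball}$ and Conjecture 2.1 holds, no randomized polynomial-time test has risk at most $1/3$ for all large $k$.*

Under the conjecture, there is therefore a polynomial gap exactly when $t^2\ll\min\{k,p\}$. For $p\ge k$, the thresholds for $\rho\sqrt p$ are as follows.

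| Shape | All tests | Polynomial time, under Conjecture 2.1 |
|---|---|---|
| $1/2<a\le3/4$ | $(\gamma k)^{-2}$ | $(\gamma k)^{-2}$ |
| $3/4<a\le1$ | $k^{-1/2}$ | $(\gamma k)^{-2}$ |

At $a=1$, the efficient threshold $\rho=p^{-1/2}$ is already attained by testing the four edges at the anchor.

Our second theorem describes the interior of the gap and needs no conjecture.

**Theorem 2.2.** *Under (3), suppose that $\rho_{\rm scan}\ll\rho\ll\rho_{\rm ball}$, and let $D^*=1/(p\rho^2)$. A test running in time $e^{O(D^*)}\mathrm{poly}(k)$ has risk tending to $0$. Conversely, if $D\ll D^*$, there is a prior $\pi$ on $\Lambda_r(k,\gamma)$ such that*
$$|\mathbb E_{S\sim\pi}\mathbb E_Sf-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f},$$
*uniformly over polynomials $f(X)$ of degree at most $D$.*

The analogous tradeoff for unstructured sparse PCA is due to Ding et al. (2019).

## 3. Two Tests

Both upper bounds use the same fact. For a fixed set $B$ with $|B\cap S|=j$, under $P_S$,
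$$c_2(B)\ \sim\ \Big(1+\frac{\rho j(j-1)}{|B|}\Big)\frac{\chi_p^2}{p}. \tag{4}$$
Under $P_0$, the prefactor is $1$.

**Ball test:** Let $B=\{i:\|i\|_1\le2/\gamma\}$, and reject when $c_2(B)>1+\rho t/100$.

**Lemma 3.1.** *The ball test has risk tending to $0$ if $\rho t\sqrt p\to\infty$.*

*Proof.* Apply (2) to $f_i=\|i\|_1$. Since $|E_S|\le2|S|$, the average of $f_i^2$ over $S$ is at most $\gamma^{-2}$. Hence $|B\cap S|\ge3k/4$. As $|B|\le25/\gamma^2$, the prefactor in (4) is at least $1+\rho t/50$ for large $k$. Now use Chebyshev's inequality with $\mathrm{Var}(\chi_p^2/p)=2/p$. ∎

**Scan of order $j$:** Reject when some connected $j$-set $B\ni r$ has $c_2(B)>1+4\sqrt{j/p}+6j/p$.

**Lemma 3.2.** *Suppose that $j\le k$, $j\to\infty$ and $\rho\ge25(1/\sqrt{jp}+1/p)$. The scan of order $j$ has risk tending to $0$, and runs in time $16^j\mathrm{poly}(k)$.*

*Proof.* Each candidate is traced by a walk of length $2(j-1)$ from $r$, so there are at most $16^j$ candidates. We have $\Pr[\chi_p^2\ge p+2\sqrt{px}+2x]\le e^{-x}$ (Laurent & Massart, 2000). Taking $x=3j$ bounds the false alarm probability by $(16e^{-3})^j\to0$.

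Under $P_S$, some candidate $B$ lies inside $S$. With probability tending to $1$, we have $\chi_p^2/p\ge\max\{1/2,\,1-\sqrt{j/p}\}$. Then (4) gives $c_2(B)\ge1-\sqrt{j/p}+\rho j/4$, which exceeds the threshold. ∎

Lemma 3.1 and the choice $j=k$ prove Theorem 2.1(1). In Theorem 2.2 we have $1\ll D^*\ll\min\{k,p\}$, so taking $j$ to be a large constant multiple of $D^*$ proves its upper bound.

## 4. A Family of Connected Sets

All three lower bounds use one recursive construction. We first show that it yields feasible sets regardless of the choices made in the recursion. We then let independent random variables make those choices, and finally a hidden clique.

### 4.1. Recursive Crosses

Fix an integer $m\ge2$, and set
$$q=\Big\lfloor\Big(\frac{k}{t\log^{4m+2}k}\Big)^{1/m}\Big\rfloor,\qquad s=q^m,\qquad w=\big\lceil\sqrt{k/s}\,\big\rceil .$$
Then
$$q=k^{(2a-1)/m-o(1)}\le k^{1/m},\qquad w^2=t\,k^{o(1)},\qquad k\le w^2s\le4k. \tag{5}$$

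For $z\in\mathbb Z^2$ and $i\in[q]$, define the *cross*
$$C(z,i)=qz+\big(([2q]\times\{i\})\cup(\{i\}\times[2q])\big).$$
The point $z$ is thus enlarged to a $q\times q$ box. The cross is one row and one column of this box, each extended through the next box.

Given sets of choices $I_j(z)\subseteq[q]$ for $j\in[m]$, define
$$S_0=[w]^2,\qquad S_{j+1}=\bigcup_{z\in S_j}\ \bigcup_{i\in I_j(z)}C(z,i). \tag{6}$$

The construction stays connected because a row always meets a column. For all $i,i'\in[q]$,
$$qz+(i',i)\in C(z,i)\cap C(z,i'),\qquad qz+(q+i',i)\in C(z,i)\cap C(z+e_1,i'), \tag{7}$$
and symmetrically for $z+e_2$. Neighboring choices need no coordination and no fixed meeting point.

**Lemma 4.1.** *Suppose that $1\le|I_j(z)|\le\beta$ for all $j,z$, where $\beta\le2\log^2k$. Then $S_m\subseteq[3ws]^2$ and $k\le|S_m|\le4(4\beta)^mk$. For large $k$, every $x_0\in S_m$ satisfies $S_m-x_0\in\Lambda_r(k,\gamma)$.*

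*Proof.* A cross has at most $4q$ points, and at least $q$ of them lie in its own box. The boxes are disjoint, so $q|S_j|\le|S_{j+1}|\le4\beta q|S_j|$. With (5), this gives the size bounds.

For $z\in S_0$, let $T_z$ be the result of running (6) from $\{z\}$. It has at most $M=(4\beta)^ms$ points. By (7) and induction, $T_z$ is connected, and it meets $T_{z'}$ whenever $z'$ is adjacent to $z$. Moreover,
$$(2q-1)(1+q+\dots+q^{m-1})<3s,$$
so $T_z\subseteq sz+[3s]^2$. Hence $S_m\subseteq[3ws]^2$, and each edge lies in at most nine of the sets $T_z$.

Fix a function $f$ on $S_m$. Any two of its values on $T_z$ differ by at most $\sqrt{M\mathcal E_{T_z}(f)}$. Let $\bar f_z$ be one of these values. Then
$$\sum_{z\sim z'}(\bar f_z-\bar f_{z'})^2\le2M\sum_{z\sim z'}\big(\mathcal E_{T_z}(f)+\mathcal E_{T_{z'}}(f)\big)\le72M\,\mathcal E_{S_m}(f).$$
All effective resistances in the $w\times w$ grid are $O(\log2w)$ (Chandra et al., 1996). It follows that
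$$(f_x-f_y)^2\le O(M\log k)\,\mathcal E_{S_m}(f)\qquad\text{for all }x,y\in S_m.$$
If $f_{x_0}=0$, summing over the at most $w^2M$ points of $S_m$ gives
$$2\gamma^2\sum_xf_x^2\le O(\gamma^2w^2M^2\log k)\,\mathcal E_{S_m}(f).$$
By the choice of $q$, the coefficient is $O_m(\gamma^2ks\log^{4m+1}k)=O_m(1/\log k)$. This proves (2). The translate lies in the interior of $V$ because $3ws\le6k$. ∎

### 4.2. Independent Choices

Let each $I_j(z)$ be an independent uniformly random singleton. Two nearby crosses then usually have only a bounded number of nearby pairs of points. As a result, two independent copies of $S_m$ overlap little. The next lemma, proved in Appendix A, makes this precise.

**Lemma 4.2.** *For every fixed $\eta>0$ and all large $k$, there is a prior $\pi$ on $\Lambda_r(k,\gamma)$, supported on sets of size at most $k^{1+\eta}$, with the following property. For independent $S,S'\sim\pi$, the overlap $Z=|S\cap S'|$ satisfies*
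$$\mathbb E e^{\theta Z}\le e^{\theta tk^\eta}\qquad\text{for }0\le\theta\le k^{-\eta}.$$

Appendices B and C derive Theorem 2.1(2) and the lower bound in Theorem 2.2 from this lemma.

### 4.3. Choices Made by a Clique

A reduction does not know the clique, so it cannot run (6) itself. However, a hyperedge is a noisy observation of a product of clique indicators. We therefore express $1_{S_m}$ as a linear function of such products. The norm of this linear map determines how much signal survives.

Let $q'=\lceil q^{1-1/m}\rceil$ and $U=[m]\times[q']\times[q]$. At level $j$, give the cross $C(z,i)$ the label
$$\mathrm{lab}_j(z,i)=\big(j,\ (z_1+z_2)\bmod q',\ i\big)\in U .$$
For a set $K$, let $S_m(K)$ be the result of (6) with $I_j(z)=\{i:\mathrm{lab}_j(z,i)\in K\}$.

Each label is reused many times. The point of this labeling is that a sequence of $m$ labels almost determines a location, once the starting point in $S_0$ is given.

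**Lemma 4.3.** *Let $h_0=m4^m$. There is a matrix $A$, computable in polynomial time and not depending on $K$, such that for all $K$ and $x$,*
$$1\{x\in S_m(K)\}=\sum_{F\subseteq U,\ 1\le|F|\le h_0}A_{xF}\,1\{F\subseteq K\}.$$
*Its operator norm is at most $\sigma=C_mwq$, where $C_m\ge1$ depends only on $m$. In particular, $\sigma^2\le t\,k^{2/m+o(1)}$.*

*Proof.* A *chain* is a sequence $z^0,i_0,z^1,\dots,i_{m-1},z^m$ with $z^0\in S_0$ and $z^{j+1}\in C(z^j,i_j)$. Its label set is $\{\mathrm{lab}_j(z^j,i_j):j\in[m]\}$. A point $x$ belongs to $S_m(K)$ exactly when some chain ending at $x$ has its label set inside $K$. We need two counts.

First, each point lies on two horizontal arms and two vertical arms, and hence on at most four crosses. So at most $4^m$ chains end at any $x$.

Second, fix a label set. It determines every $i_j$, and the coordinate sum of $z^j$ modulo $q'$ for every $j<m$. There are at most $w^2$ choices of $z^0$. Along an arm, the coordinate sum takes $2q$ consecutive values. Given $z^{j-1}$, this leaves at most $2\lceil2q/q'\rceil\le6q^{1/m}$ choices of $z^j$ for $1\le j<m$. There are at most $4q$ choices of $z^m$. So at most $6^mw^2q^2$ chains have this label set.

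Define row $x$ of $A$ by inclusion–exclusion over the chains ending at $x$. Every set $F$ that occurs is a union of at most $4^m$ label sets, so $|F|\le h_0$. The absolute values in a row sum to at most $2^{4^m}$.

If $A_{xF}\ne0$, some chain ending at $x$ has its label set inside $F$. By the second count, column $F$ has at most $2^{h_0}6^mw^2q^2$ nonzero entries, each of magnitude at most $2^{4^m}$. Finally, $\|A\|^2$ is at most the largest absolute row sum times the largest absolute column sum. ∎

## 5. Reduction from Hypergraphic Planted Clique

We now prove Theorem 2.1(3). Suppose that $\rho\le k^{-\varepsilon}\rho_{\rm ball}$, and fix an integer
$$m>\max\{2,\ 2/b,\ (b+4)/\varepsilon\}.$$
We call a quantity *negligible* if it is $k^{-\omega(1)}$.

### 5.1. Preliminaries

**The hypergraph:** Its vertex set is the disjoint union of $U$ and two further sets $W,W_0$, each of size $|U|$. The set $U$ encodes the region, $W$ indexes the samples, and $W_0$ pads hyperedges to a common size. Set
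$$N=3mqq',\qquad\kappa=\lceil3mq'\log^2k\rceil .$$
Then
$$N=k^{\nu+o(1)}\ \text{ with }\ \nu=\frac{(2m-1)(2a-1)}{m^2}\in\Big(0,\frac2m\Big),\qquad \kappa=N^{\frac{m-1}{2m-1}+o(1)} .$$
The last exponent is below $1/2$, as Conjecture 2.1 requires.

Let $h_1\ge1$ be the largest integer with $h_1\nu<b$. The uniformity is $h=h_0+h_1$, which is a constant. Let $\mathcal J$ be the family of $h_1$-subsets of $W$. For large $k$ we have $|\mathcal J|\le p$.

Call the clique $K$ *good* if both of the following hold.

- Each block $\{j\}\times\{l\}\times[q]$ of $U$ contains between $1$ and $2\log^2k$ vertices of $K$.
- Each of $W$ and $W_0$ contains at least $\kappa/4$ vertices of $K$.

The expected count in a block is $(1+o(1))\log^2k$. By hypergeometric Chernoff bounds, $K$ is good except with negligible probability. For a good clique, Lemma 4.1 applies to $S_m(K)$.

Since $h_1\nu\ge b-2/m$, every integer $\kappa_W\ge\kappa/4$ satisfies, for large $k$,
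$$\binom{\kappa_W}{h_1}\ \ge\ k^{(b-2/m)(1-1/m)/2-o(1)}\ \ge\ \sqrt p\;k^{-(b+2)/m}. \tag{8}$$

**Rejection kernels:** We use the following form of this standard device.

**Lemma 5.1.** *Let $P,Q$ be distributions with likelihood ratio $\ell=dP/dQ$, and let $0<\tau\le1$. Suppose that $\mathcal B=\{|\ell-1|>\tau\}$ has probability at most $\delta\le\tau/4$ under both. There is a randomized map that sends a sign of mean $0$ to a sample from $Q$, and a sign of mean $\tau$ to a sample from $P$, each up to total variation $O(\delta/\tau)$.*

*Proof.* Given the sign $\xi$, repeatedly draw $x\sim Q$ and accept it with probability
$$\tfrac12\big(1+\xi(\ell(x)-1)/\tau\big)\,1\{x\notin\mathcal B\}.$$
Each attempt succeeds with probability within $\delta/\tau$ of $1/2$. The output law is therefore within $O(\delta/\tau)$ of the measure $(1+\xi(\ell-1)/\tau)1_{\mathcal B^c}\,Q$. Averaging over $\xi$ gives $1_{\mathcal B^c}Q$ in the first case and $1_{\mathcal B^c}P$ in the second. ∎

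Stopping after $k$ attempts adds a negligible error. Put $\mu=1/\log k$ and $p'=p\lceil\log^2k\rceil$. We need two instances of the lemma.

The *mean kernel* has $Q=\mathcal N(0,1)$, $P=\mathcal N(\mu,1)$ and $\tau=1$. Gaussian tail bounds show that $\delta$ is negligible.

The *variance kernel* has $Q=\mathcal N(0,I_{p'})$ and $P=\mathcal N(0,(1-2\rho)I_{p'})$. Its parameter $\tau$ is the mean of the sign of an $\mathcal N(\mu/\sigma,1)$ variable, so $\tau\ge\mu/(2\sigma)$. Here
$$\log\ell(x)=-\frac{\rho}{1-2\rho}\big(\|x\|^2-p'\big)+O(\rho^2p').$$
Under both laws, $\big|\|x\|^2-p'\big|\le\sqrt{p'}\log k+2\rho p'$ except with negligible probability. On that event,
$$|\ell-1|=O\big(\rho\sqrt{p'}\log k\big)\le k^{-\varepsilon+o(1)}/t .$$
Since $\tau\ge t^{-1/2}k^{-1/m-o(1)}$ and $1/m<\varepsilon$, this is below $\tau$. So this kernel also has negligible error.

### 5.2. The Algorithm

A *guess* consists of distinct vertices $y_1,\dots,y_h\in W_0$, an integer $\kappa_W\in[\kappa/4,\kappa]$, and a point $x_0\in[3ws]^2$. There are polynomially many guesses. A guess is *correct* for $K$ if
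$$y_1,\dots,y_h\in K,\qquad\kappa_W=|K\cap W|,\qquad x_0\in S_m(K).$$
For large $k$, every good clique has a correct guess.

Given a guess, we index the rows of $A$ by $V$, assigning to $i\in V$ the row of the point $i+x_0$. Rows at which no chain ends are zero. Below, $\Xi$ and $\Xi'$ are fresh standard Gaussian matrices.

---

**Algorithm 1** From a hypergraph to samples on the grid

**Input:** an $h$-uniform hypergraph and a guess.
**Output:** $X\in\mathbb R^{V\times p'}$.

1. For each column index $F$ of $A$ and each $J\in\mathcal J\cup\{\emptyset\}$, read the hyperedge $F\cup J\cup\{y_1,\dots,y_{h-|F|-|J|}\}$. Record $+1$ if it is present and $-1$ otherwise. Apply the mean kernel to obtain $T_{FJ}$.
2. Set $Y=\sigma^{-1}AT+(I-\sigma^{-2}AA^\top)^{1/2}\,\Xi$.
3. Form $Y_1$ from the columns of $Y$ indexed by $\mathcal J$, appending standard Gaussian columns until there are $p'$.
4. Draw $R\sim\chi_{p'}$ and a Haar orthogonal $p'\times p'$ matrix $O$. Set
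$$\alpha=\min\Big\{1,\ \frac{\sqrt{2\rho}\,R\,\sigma}{\mu}\binom{\kappa_W}{h_1}^{-1/2}\Big\},\qquad Y_2=\big(\alpha Y_1+\sqrt{1-\alpha^2}\,\Xi'\big)O .$$
5. For each $i\in V$, apply the variance kernel to $\mathrm{sign}(Y_{i,\emptyset})$ to obtain row $i$ of $Y_3$.
6. Return $X=(Y_2+Y_3)/\sqrt2$.

---

Steps 1–4 produce a spiked covariance model, in which anomalous nodes have variance above one. Steps 5–6 remove this excess, so that the output follows model (1).

**Lemma 5.2.** *Up to negligible total variation, Algorithm 1 has the following output laws.*

1. *On input $\mathcal G_h(N)$ and any guess, it returns $p'$ samples from $P_0$.*
2. *On input $\mathcal G_h(N,\kappa)$, conditioned on a good clique $K$ and given a correct guess, it returns $p'$ samples from $P_S$, where $S=S_m(K)-x_0\in\Lambda_r(k,\gamma)$.*

*Proof.* There are polynomially many kernel calls, so we may treat them as exact. We begin with the second case.

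Let $v_J=1\{J\subseteq K\}$, so that $v_\emptyset=1$. The hyperedges read in Step 1 are distinct. Their signs are therefore independent, with means $1\{F\subseteq K\}v_J$. Thus $T$ has independent Gaussian entries with unit variances and means $\mu1\{F\subseteq K\}v_J$.

Step 2 preserves the identity covariance in each column. By Lemma 4.3, the entries of $Y$ are independent, with
$$Y_{iJ}\sim\mathcal N\Big(\frac\mu\sigma1\{i\in S\}\,v_J,\ 1\Big).$$
In particular, $Y_1$ is $(\mu/\sigma)1_Sv^\top$ plus standard Gaussian noise, where $v\in\{0,1\}^{p'}$ has $\|v\|^2=\binom{\kappa_W}{h_1}$.

Except with negligible probability, $R^2\le2p'$. In that case, (8) and Lemma 4.3 give
$$\frac{2\rho R^2\sigma^2}{\mu^2\|v\|^2}\ \le\ \frac{k^{-\varepsilon}}{t\sqrt p}\cdot\frac{p\cdot t\,k^{2/m+o(1)}}{\sqrt p\;k^{-(b+2)/m}}\ =\ k^{-\varepsilon+(b+4)/m+o(1)}<1 .$$
So the minimum defining $\alpha$ is its second term. Given $R$ and $O$, the matrix $Y_2$ is then $\sqrt{2\rho}\,1_Sg^\top$ plus standard Gaussian noise, where
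$$g=R\,O^\top v/\|v\|\sim\mathcal N(0,I_{p'}).$$

The column indexed by $\emptyset$ is independent of $Y_2$. Step 5 therefore produces independent centered Gaussian rows, with covariance $(1-2\rho)I$ on $S$ and $I$ elsewhere. A row of $X$ in $S$ is thus $\sqrt\rho\,g$ plus independent $\mathcal N(0,(1-\rho)I)$ noise, and the other rows are independent standard Gaussians. This is (1). Lemma 4.1 gives $S\in\Lambda_r(k,\gamma)$.

In the first case, all signs in Step 1 have mean zero. Hence $Y_2$ and $Y_3$ are independent standard Gaussian matrices, whatever the guess. ∎

*Proof of Theorem 2.1(3).* Suppose that a polynomial-time test has risk at most $1/3$ for all large $k$. Run it on $\lceil\log^2k\rceil$ disjoint batches of $p$ samples and take a majority vote. The resulting test uses $p'$ samples. Its error is negligible under $P_0$ and under every $P_S$ with $S\in\Lambda_r(k,\gamma)$.

Given a hypergraph, run Algorithm 1 and this test for every guess. Report a clique if any run rejects $P_0$. Under $\mathcal G_h(N)$, a union bound makes the error negligible. Under $\mathcal G_h(N,\kappa)$, a correct guess exists and leads to rejection, except with negligible probability.

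The running time is polynomial in $k$, and hence in $N$. For each large $N$ of the above form, use the least $k$ that produces it. The error tends to zero along these infinitely many $N$, contradicting Conjecture 2.1. ∎

### 5.3. A Consequence for Relaxations

The reduction also limits how well any efficient relaxation can estimate the scan statistic at a given size.

**Corollary 5.1.** *Assume Conjecture 2.1, and fix $\varepsilon\in(0,1/2)$. No randomized polynomial-time algorithm, given $k$ and a positive semidefinite matrix $\hat\Sigma$ on the planar grid, approximates*
$$\max\{c_2(S):\ r\in S,\ |S|=k,\ G_S\text{ connected}\}$$
*within a factor $k^{1/2-\varepsilon}$.*

*Proof.* We may assume that $\varepsilon$ is rational. Take $a=b=1$ and $\rho=k^{-1/2-\varepsilon/2}$. By the proof of Lemma 3.2, with probability tending to $1$, the maximum is at most $11$ under $P_0$ and at least $k^{1/2-\varepsilon/2}/4$ under every $P_S$. The approximation would distinguish these cases, contradicting Theorem 2.1(3). ∎

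**Future work:** Our thresholds are sharp only in the exponent of $k$. The uniformity $h$ grows as $\rho$ approaches $\rho_{\rm ball}$, and we have not derived the hardness from planted clique in ordinary graphs. The dependence on $\gamma$ in higher-dimensional lattices also remains to be determined.

## References

Aksoylar, C., Orecchia, L., and Saligrama, V. Connected subgraph detection with mirror descent on SDPs. In *ICML*, 2017.

Alman, J., Li, B., Pant, N., Pratt, K., and Williams, R. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

Arias-Castro, E., Bubeck, S., and Lugosi, G. Detection of correlations. *Annals of Statistics*, 40, 2012.

Arias-Castro, E., Bubeck, S., and Lugosi, G. Detecting positive correlations in a multivariate sample. *Bernoulli*, 21, 2015.

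Bandeira, A. S., Kunisky, D., and Wein, A. S. Computational hardness of certifying bounds on constrained PCA problems. In *ITCS*, 2020.

Benjamini, I., Pemantle, R., and Peres, Y. Unpredictable paths and percolation. *Annals of Probability*, 26, 1998.

Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

Brennan, M. and Bresler, G. Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. In *COLT*, 2019.

Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

Brennan, M., Bresler, G., and Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

Chandra, A. K., Raghavan, P., Ruzzo, W. L., Smolensky, R., and Tiwari, P. The electrical resistance of a graph captures its commute and cover times. *Computational Complexity*, 6, 1996.

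Choi, I., Patil, P., and Rinaldo, A. On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995, 2026.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635, 2019.

Fischer, N. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

Gao, C., Ma, Z., and Zhou, H. H. Sparse CCA: Adaptive estimation and computational barriers. *Annals of Statistics*, 45, 2017.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

Luo, Y. and Zhang, A. R. Open problem: Average-case hardness of hypergraphic planted clique detection. In *COLT*, 2020.

Ma, Z. and Wu, Y. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43, 2015.

Qian, J. and Saligrama, V. Efficient minimax signal detection on graphs. In *NIPS*, 2014.

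Wang, G., Lou, M., and Pananjady, A. Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535, 2023.

Zhang, A. and Xia, D. Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory*, 64, 2018.

## Appendix

### A. Proof of Lemma 4.2

Fix $m>\max\{2,1/\eta\}$. Run (6) twice independently with uniform singleton choices, obtaining $(S_j)$ and $(S'_j)$. Call two points *close* if their $\ell_\infty$ distance is at most $2$. Let $Z_j$ count the close pairs in $S_j\times S'_j$. Then $Z_0\le25w^2$ and $|S_m\cap S'_m|\le Z_m$.

If a point of $C(z,i)$ is close to a point of $C(z',i')$, then $q\|z-z'\|_\infty\le2q+1<3q$. So $z$ and $z'$ are close. It follows that
$$Z_{j+1}\le\sum_{(z,z')\in S_j\times S'_j\text{ close}}H_{z,z'},$$
where $H_{z,z'}$ counts the close pairs between the two chosen crosses.

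We always have $H_{z,z'}\le100q$. A horizontal arm and a vertical arm contribute at most $25$ close pairs. Parallel arms contribute nothing unless $i-i'\equiv0,\pm1,\pm2\pmod q$, which has probability at most $5/q$. Therefore $\mathbb EH_{z,z'}\le50+500=550$.

Condition on $S_j$ and $S'_j$, and divide the close pairs into $25$ classes according to $z-z'$. Within a class, the variables $H_{z,z'}$ are independent. For $0\le\theta\le1/(2500q)$, Hölder's inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
$$\mathbb E\big[e^{\theta Z_{j+1}}\mid S_j,S'_j\big]\le\prod_{(z,z')}\big(\mathbb Ee^{25\theta H_{z,z'}}\big)^{1/25}\le e^{1100\,\theta Z_j}.$$
Iterating with $\theta_0=1/(2500\cdot1100^mq)$ yields
$$\mathbb Ee^{\theta_0Z_m}\le\exp\big(25\cdot1100^m\,\theta_0w^2\big).$$

It remains to place the anchor. By Lemma 4.1, $S_m$ is a set of at least $k$ points in a fixed box of $9w^2s^2\le36k^2$ points. Hence some $x_0$ satisfies $\Pr[x_0\in S_m]\ge1/(36k)$. Let $\pi$ be the law of $S_m-x_0$ conditioned on $x_0\in S_m$. By the same lemma, $\pi$ is supported on members of $\Lambda_r(k,\gamma)$ of size at most $4^{m+1}k\le k^{1+\eta}$.

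Conditioning both copies multiplies the last bound by at most $(36k)^2$. For $0\le\theta\le\theta_0$, Jensen's inequality now gives
$$\log\mathbb Ee^{\theta Z}\le\theta\big(25\cdot1100^mw^2+2\theta_0^{-1}\log(36k)\big).$$
By (5), for large $k$ the bracket is at most $tk^\eta$, and $\theta_0\ge k^{-\eta}$. ∎

### B. Proof of Theorem 2.1(2)

We use a second moment argument based on the latent representation (1), in the spirit of Arias-Castro et al. (2012; 2015). Suppose that $\rho\le k^{-\varepsilon}\min\{\rho_{\rm ball},\rho_{\rm scan}\}$, and take the prior of Lemma 4.2 with $\eta=\varepsilon/4$.

Condition the vector $g$ in (1) on $\|g\|^2\le2p$. This changes the mixture by $o(1)$ in total variation. It suffices to show that the likelihood ratio $\mathcal L$ of the conditioned mixture satisfies $\mathbb E_0\mathcal L^2\le1+o(1)$.

Let $\ell_g$ be the likelihood ratio of $\mathcal N(\sqrt\rho\,g,(1-\rho)I_p)$ to $\mathcal N(0,I_p)$. A Gaussian integral gives, for $\rho\le1/2$,
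$$\mathbb E_0\,\ell_g\ell_{g'}=(1-\rho^2)^{-p/2}\exp\Big(\frac{2\rho\langle g,g'\rangle-\rho^2(\|g\|^2+\|g'\|^2)}{2(1-\rho^2)}\Big)\le e^\psi,$$
where $\psi=\rho^2p+2\rho|\langle g,g'\rangle|$. Hence $\mathbb E_0\mathcal L^2\le\mathbb Ee^{Z\psi}$, where $Z$ and the two conditioned vectors $g,g'$ are independent.

Fix $g$ and remove the conditioning on $g'$. With $\zeta\sim\mathcal N(0,1)$, we obtain, uniformly in $u\ge0$,
$$\mathbb Ee^{u\psi}\le(1+o(1))\,e^{u\rho^2p}\,\mathbb Ee^{2u\rho\sqrt{2p}\,|\zeta|}\le3e^{(u+4u^2)\rho^2p}. \tag{9}$$

By Lemma 4.2, the event $\psi\le k^{-\eta}$ contributes at most $\mathbb Ee^{tk^\eta\psi}$. Since $tk^\eta\rho\sqrt p\le k^{\eta-\varepsilon}$, the first inequality in (9) shows that this is $1+o(1)$.

For the event $\psi>k^{-\eta}$ there are two cases.

- If $p\le k$, then $\rho\le2k^{-\varepsilon}/p$. So $\psi\le5\rho p\le10k^{-\varepsilon}$, and the event is empty for large $k$.
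- If $p>k$, then $\rho^2p\le4k^{-1-2\varepsilon}$. Since $Z\le k^{1+\eta}$, inequality (9) bounds the contribution by
$$e^{-k}\,\mathbb Ee^{2k^{1+\eta}\psi}\le3\exp\big(-k+72k^{1+2\eta-2\varepsilon}\big)\to0 .$$

Thus $\mathbb E_0\mathcal L^2\le1+o(1)$. ∎

### C. Proof of the Lower Bound in Theorem 2.2

We compare the Hermite expansion with that of the spiked Wishart model, computed by Bandeira et al. (2020). By hypothesis, $\rho^2p(t^2+D)\ll1$, and $D\le p$ for large $k$. Choose $\eta>0$ such that $k^{2\eta}\rho^2p(t^2+D)\to0$, and take the prior of Lemma 4.2.

Let $\mathrm{He}_\alpha$ denote the product Hermite polynomials in the entries of $X$. They are orthogonal under $P_0$, with squared norms $\alpha!$. By Cauchy–Schwarz, it suffices to show that
$$\Gamma=\sum_{1\le|\alpha|\le D}\frac{(\mathbb E_{S\sim\pi}\mathbb E_S\mathrm{He}_\alpha)^2}{\alpha!}\to0 .$$

The expectation $\mathbb E_S\mathrm{He}_\alpha$ vanishes unless every nonzero row of $\alpha$ lies in $S$. In that case, (1) gives
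$$\mathbb E_S\mathrm{He}_\alpha=\rho^{|\alpha|/2}\prod_{l=1}^p\mathbb E\prod_i\mathrm{He}_{\alpha_{il}}(g_l).$$
By Wick's formula, the $l$-th factor counts the perfect matchings of $\sum_i\alpha_{il}$ points, arranged in groups of sizes $\alpha_{il}$, that have no pair inside a group. It therefore lies between $0$ and $\mathbb Eg_l^{\sum_i\alpha_{il}}$, which counts all perfect matchings.

Substitute this bound and apply the multinomial theorem. For independent standard Gaussian vectors $g,g'$,
$$\Gamma\le\sum_{1\le j\le D/2}\frac{\rho^{2j}\,\mathbb EZ^{2j}\;\mathbb E\langle g,g'\rangle^{2j}}{(2j)!}\le\sum_{1\le j\le D/2}\frac{\rho^{2j}(p+2j)^j\,\mathbb EZ^{2j}}{2^j\,j!}.$$
The second step uses $\mathbb E\langle g,g'\rangle^{2j}=(2j-1)!!\;p(p+2)\cdots(p+2j-2)$.

Lemma 4.2 gives $\Pr[Z\ge k^\eta(t+y)]\le e^{-y}$ for $y\ge0$, and so $(\mathbb EZ^{2j})^{1/(2j)}\le k^\eta(t+2j)$. Using $j!\ge(j/e)^j$ and $2j\le D\le p$, the $j$-th term is at most
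$$\Big(\frac{e\,k^{2\eta}\rho^2(p+2j)(t+2j)^2}{2j}\Big)^j\le\big(4e\,k^{2\eta}\rho^2p\,(t^2+D)\big)^j .$$
The base tends to zero, so $\Gamma\to0$. ∎
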